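\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{lemm}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Rf}{R_{\mathrm{fun}}}
\newcommand{\Dr}{\Delta_{\mathrm{rot}}}
\newcommand{\Dm}{\Delta_{\mathrm{mult}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The gain from functional structure in prediction with discretely observed and noisy covariates}
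\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy functional covariates on a grid can be analysed as functions or as plain vectors. We determine how much the first view gains in prediction. For Gaussian data we derive the minimax rates of three classes of predictors: all predictors, those invariant under permutations of the variables (up to logarithms in one term), and those invariant under rotations. Regression on factor scores is optimal in the last class. It loses nothing for square integrable slopes and points of impact, but it can lose a power of the sample size for rougher slopes. A tuning-free regression on local factor scores, which never sees the grid, is optimal in the second class. It attains the full functional rate on every domain of dimension two or more. For curves we identify the exact range of smoothness in which knowing the order of the grid points gains a power of the sample size.
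\end{abstract}

\section{Introduction}

Let $X_1,X_2,\ldots$ be independent copies of a random function $X$ on $D=[0,1]^d$. The case $d=1$ corresponds to curves and $d=2$ to images. Each function is recorded with error at the $p=m^d$ points $\bs=(s_1,\ldots,s_p)$ of the grid $\{1/m,2/m,\ldots,1\}^d$, and it comes with a scalar response. The observations are
\begin{equation}\label{e:model}
Z_t=X_t(\bs)+U_t\in\R^p,\qquad Y_t=\beta(X_t)+\varepsilon_t .
\end{equation}
The slope $\beta$ is a linear functional. It may be an integral $\int_D b(s)X(s)ds$, it may involve points of impact \citep{kneip}, or it may be rougher still, like a derivative at a point. From $Z=(Z_1,\ldots,Z_{T+1})$ and $Y_1,\ldots,Y_T$ we want to compute a predictor $\widehat Y$ with small risk
$$
\cR(\widehat Y)=E\big(\widehat Y-\beta(X_{T+1})\big)^2 .
$$

Optimal prediction rates in functional regression go back to \citet{caihall}, \citet{crambes} and \citet{caiyuan}. Discrete and noisy sampling was treated by \citet{zhou}. Recently \citet{yanyao} found the minimax rates when each curve has its own random design, and \citet{sphab} obtained rates on a common grid. All of these methods use the locations of the measurements.

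\citet{hj} proposed to ignore the locations. They regard $Z_t$ as a vector following a factor model and regress on estimated factor scores. They conclude that, for prediction, little is gained from the functional view. Their evidence is a consistency rate for signals of finite, slowly growing rank, together with numerical experiments. One of these uses a slope that mimics a derivative. Their conclusion raises a question that upper bounds cannot answer: \emph{how much worse is the best purely multivariate predictor than the best functional one?}

We answer this question in terms of minimax rates, without finite rank or eigengap conditions. The answer has three parts.
\begin{itemize}
\item Factor regression attains the functional rate on all grids if and only if the slopes are no rougher than a point of impact. For rougher slopes it can lose a power of $T$, and so does every rotation invariant method.
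\item For non-degenerate signals another multivariate method can do polynomially better. It learns from the data which variables are neighbours and then extracts factors locally. If $d\geq 2$ it always attains the functional rate. Shuffling the pixels of the images by a common unknown permutation thus costs only a constant factor.
\item For curves there is one range of parameters in which every multivariate method can lose a power of $T$. We determine this range and the power.
\end{itemize}

Several other lines of work are related. Principal component regression in high dimensions is analysed by \citet{bing}, \citet{hucker}, \citet{kim} and \citet{zhao}. The last two papers compare it with other spectral methods, all of which belong to our smallest class. Lower bounds for invariant algorithms are familiar in learning theory \citep{ng,liarora,warmuth}. There the difficulty is to learn the regression function. Ours comes from the noise in the covariates and persists when $\beta$ is known. Recovering an order or a topology of the variables from data was proposed by \citet{leroux} and \citet{chen}. Closest to our algorithm is \citet{feng}, who combines nearest neighbour matching with local principal components to estimate nonlinear factor models. To our knowledge, the minimax prediction rate of permutation invariant methods in model \eqref{e:model} has not been determined before.

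Section~\ref{s:structure} defines the three classes of predictors and Section~\ref{s:alg} describes the new method. The results are stated in Section~\ref{s:bounds} and applied to a derivative in Section~\ref{s:example}. Section~\ref{s:concl} discusses their limits. All proofs are in the Appendix.

\section{Discarding the functional structure}\label{s:structure}

A method that treats $Z_t$ as a plain vector returns the same prediction when the variables are listed in another order. We therefore call a predictor \emph{multivariate} if
\begin{equation}\label{e:inv}
\widehat Y(OZ,Y_1,\ldots,Y_T)=\widehat Y(Z,Y_1,\ldots,Y_T)
\end{equation}
for every $p\times p$ permutation matrix $O$. We call it \emph{rotation invariant} if \eqref{e:inv} holds for every orthogonal $O$. Ridge regression, partial least squares and radial kernel methods are rotation invariant. The lasso is multivariate, and a spline smoother is not. Randomized methods that are invariant in distribution, such as random forests, are covered too, since averaging over the randomization does not increase the risk.

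The predictor of \citet{hj} is rotation invariant. If $Q$ is the projection on the $L$ leading eigenvectors of the $(T+1)\times(T+1)$ matrix $Z'Z$, it equals
$$
\widehat Y^{\mathrm{fac}}_L=\sum_{t=1}^TQ_{T+1,t}Y_t .
$$

Here is a heuristic reason for the three classes to differ. Suppose that oscillations of frequency $K$ have variance $K^{-2\alpha}$. They produce eigenvalues of size $pK^{-2\alpha}$ in $\Var(X(\bs))$. An oscillation of known shape can be read off from $Z_{T+1}$ once this eigenvalue exceeds the noise level $1$. To be found by principal components it must also exceed $\sqrt{p/T}$ \citep{bbp}. Now keep only the variables in a window of side $w\geq 1/K$. The eigenvalue is still of size $pK^{-2\alpha}$, but the threshold drops to $\sqrt{pw^d/T}$. A multivariate method has to find such windows by itself. It can hope to tell two locations apart when $T\Var(X(s)-X(s'))$ exceeds $1$, and this determines the smallest useful $w$.

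\section{Regressing on local factor scores}\label{s:alg}

We write $|\cdot|$ for the Euclidean norm. Split the training sample into four parts of size $n=\lfloor T/4\rfloor$, and put
$$
l_{\max}=\lceil 2\log_2T\rceil,\qquad \rho_l=2^{-l}T,\qquad n_1=\lfloor n/l_{\max}\rfloor .
$$
If a matrix has fewer singular vectors than a step asks for, all of them are used.
\bigskip

\noindent\underline{\bf Local factor algorithm:}
\begin{enumerate}
\item \emph{Neighbours (first part).} Let $\cG_0$ be the complete graph on $\{1,\ldots,p\}$. For $l=0,\ldots,l_{\max}-1$ take a fresh batch of $n_1$ observations, and let $Z^{(j)}\in\R^{n_1}$ hold the values of variable $j$. For each edge $\{i,j\}$ of $\cG_l$, let $\cN$ be the set of all other vertices adjacent to $i$ or $j$. Let $Q_{ij}$ project on the $\lceil\log T\rceil$ leading left singular vectors of $(Z^{(k)}\colon k\in\cN)$. Keep the edge in $\cG_{l+1}$ if and only if
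$$
\hat\sigma_{ij}:=|Q_{ij}(Z^{(i)}-Z^{(j)})|/\sqrt{n_1}\leq 3\rho_l/4 .
$$
\item \emph{Blocks.} For each $l$, visit the variables in the order of their values in $Z_1$. A variable that is not yet assigned becomes the centre of a new block, which also receives its unassigned neighbours in $\cG_l$.
\item \emph{Local factors (second part).} For each $l$ and $1\leq L\leq n/4$, take in every block the constant vector and the $L$ leading eigenvectors of the block's sample second moment matrix. Pad them with zeros, and let $P_{l,L}$ be the projection of $\R^p$ on their joint span.
\item \emph{Regression (third part).} For each $P_{l,L}$ of rank at most $n/2$, regress $Y_t$ on $P_{l,L}Z_t$ by least squares.
\item \emph{Selection (fourth part).} Among these fits and the zero predictor, choose the one with the smallest sum of squared errors. Its value at $Z_{T+1}$ is $\widehat Y^{\mathrm{loc}}$.
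\end{enumerate}

\begin{Remark}
The algorithm runs in polynomial time. It uses neither the grid nor $d$ nor any smoothness parameter. On the null set where ties leave Steps 1--4 undefined we predict $0$. Then $\widehat Y^{\mathrm{loc}}$ is multivariate.
\end{Remark}

\begin{Remark}
The projection in Step 1 is essential. Raw distances between columns estimate $\Var(X(s_i)-X(s_j))$ only to within $T^{-1/2}$, and we need accuracy close to $T^{-1}$. The factors of a neighbourhood remove most of the noise. This allows a smaller neighbourhood, whose factors are more accurate in turn.
\end{Remark}

\section{Minimax bounds for the prediction error}\label{s:bounds}

\subsection{Assumptions}

On $\R^d$ let $\|f\|_\alpha^2=(2\pi)^{-d}\int(1+|\omega|^2)^\alpha|\hat f(\omega)|^2d\omega$. The Sobolev space $H^\alpha(D)$ consists of the restrictions to $D$, with the quotient norm, again denoted by $\|\cdot\|_\alpha$. In particular $\|\cdot\|_0$ is the $L^2$ norm. Let $\cH$ be the reproducing kernel Hilbert space of the covariance kernel $\Gamma^X$ of $X$. We fix
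$$
\alpha>d/2,\qquad 0\leq\nu<\alpha,\qquad\kappa\geq 1 .
$$

\begin{Assumption}\label{a:gauss}
The $X_t$ are iid centred Gaussian processes. The $U_{tj}$ and $\varepsilon_t$ are iid standard normal and independent of $(X_t)$.
\end{Assumption}

\begin{Assumption}\label{a:smooth}
We have $\cH\subset H^\alpha(D)$ and $\|f\|_\alpha\leq\kappa\|f\|_\cH$ for $f\in\cH$.
\end{Assumption}

\begin{Assumption}\label{a:nondeg}
We have $H^\alpha(D)\subset\cH$ and $\|f\|_\cH\leq\kappa\|f\|_\alpha$ for $f\in H^\alpha(D)$.
\end{Assumption}

\begin{Assumption}\label{a:slope}
The slope is a linear functional on $H^\alpha(D)$ with
$$|\beta(f)|\leq\kappa\|f\|_0^{1-\nu/\alpha}\|f\|_\alpha^{\nu/\alpha}.$$
\end{Assumption}

For $f\in\cH$ let $\xi_f$ be the element of the closed linear span of $X$ with $E\xi_fX(s)=f(s)$. It has variance $\|f\|_\cH^2$. As usual, $\beta(X)$ is the element of this span with $E\xi_f\beta(X)=\beta(f)$ for all $f\in\cH$. Assumption~\ref{a:gauss} is in force throughout. We write $\cP$ for the set of pairs $(\Gamma^X,\beta)$ satisfying Assumptions~\ref{a:smooth} and \ref{a:slope}, and $\cP_0$ for the subset that also satisfies Assumption~\ref{a:nondeg}.

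Assumption~\ref{a:smooth} bounds the roughness of the signal and allows finite rank. Assumption~\ref{a:nondeg} says that the signal varies at all scales. Both hold, with a suitable $\kappa$, for Mat\'ern processes. For $d=1$ they hold with $\alpha=1$ for the Ornstein--Uhlenbeck process and for Brownian motion with an independent normal starting value. The eigenfunctions are unknown, and stationarity is not required.

The parameter $\nu$ measures the roughness of the slope. Square integrable slope functions have $\nu=0$. By the Gagliardo--Nirenberg inequality, points of impact and all finite signed measures have $\nu=d/2$. A derivative of order $k$ at a point has $\nu=k+d/2$.

\subsection{Optimal rates}

Put $r=\alpha-\nu$, $\tau=\min\{\alpha-d/2,1\}$ and $w_T=T^{-1/(2\tau)}$. Define
\begin{gather*}
\Rf=T^{-\frac{2r}{2r+d}}+p^{-\frac r\alpha},\\
\Dr=\Big(\frac1{pT}\Big)^{\frac r{2\alpha}},\qquad
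\Dm=\min\Big\{w_T^{2r},\Big(\frac{w_T^d}{pT}\Big)^{\frac r{2\alpha}}\Big\}.
\end{gather*}
The positive constants $c$ and $C$ depend only on $(d,\alpha,\nu,\kappa)$. All statements hold for $T,p\geq C$, with no relation between $T$ and $p$. We start with the functional benchmark.

\begin{Theorem}\label{t:fun}
(a) There is a predictor with $\sup_\cP\cR\leq C\Rf$.

(b) For every $\Gamma^X$ satisfying Assumptions~\ref{a:smooth} and \ref{a:nondeg}, every predictor has $\sup_\beta\cR\geq c\Rf$.
\end{Theorem}

Here and below, $\sup_\beta$ runs over the slopes in Assumption~\ref{a:slope}. Bounds of this form apply even to predictors that are tailored to $\Gamma^X$. The next result describes what factor regression achieves.

\begin{Theorem}\label{t:rot}
(a) For $1\leq L\leq\min\{T,p\}$,
$$
\sup_\cP\cR(\widehat Y_L^{\mathrm{fac}})\leq C\big(L^{-2r/d}+L/T+p^{-r/\alpha}+\Dr\big).
$$
For $L=\min\{\lfloor T^{d/(2r+d)}\rfloor,p\}$ this is at most $C(\Rf+\Dr)$.

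(b) For every $\Gamma^X$ satisfying Assumptions~\ref{a:smooth} and \ref{a:nondeg}, every rotation invariant predictor has $\sup_\beta\cR\geq c(\Rf+\Dr)$.

(c) Every multivariate predictor has $\sup_\cP\cR\geq c(\Rf+\Dr)$.
\end{Theorem}

If degenerate signals are allowed, the predictor of \citet{hj} is therefore rate optimal among all multivariate methods. The term $\Dr$ in (c) is already forced by a signal of rank one. Our main result shows that non-degenerate signals behave differently.

\begin{Theorem}\label{t:mult}
(a) The local factor predictor satisfies
$$
\sup_{\cP_0}\cR(\widehat Y^{\mathrm{loc}})\leq C\big(\Rf+\Dm(\log T)^{C}\big),
$$
and also $\sup_\cP\cR(\widehat Y^{\mathrm{loc}})\leq C(\Rf+\Dr)$.

(b) For every $\Gamma^X$ satisfying Assumptions~\ref{a:smooth} and \ref{a:nondeg}, every multivariate predictor has
$$
\sup_\beta\cR\geq c\big(\Rf+\Dm(\log T)^{-C}\big).
$$
\end{Theorem}

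Comparing the rates shows when the functional view pays. Let $p_T=T^{2\alpha/(2r+d)}$. This is the smallest order of $p$ at which $\Rf$ reaches the rate for fully observed functions.

\begin{Corollary}\label{c:phase}
Consider the maximal risk over $\cP_0$.

(a) If $\nu\leq d/2$ or $p\leq T$, factor regression attains $\Rf$. If $\nu>d/2$ and $p\asymp p_T$, every rotation invariant predictor misses $\Rf$ by a power of $T$.

(b) If $d\geq2$, or $\nu<1$, or $r>1/2$, then $\widehat Y^{\mathrm{loc}}$ attains $\Rf$ for all $p$, with no logarithmic loss.

(c) If $d=1$, $\nu>1$, $r<1/2$ and $p\asymp p_T$, every multivariate predictor misses $\Rf$ by a power of $T$.
\end{Corollary}

On the boundary between (b) and (c) the loss is at most logarithmic.

\section{Illustration with a rough slope}\label{s:example}

The rough slope in the simulations of \citet{hj} is a local average of $X'$. So let $d=1$ and $\nu=3/2$. Table~\ref{tab} gives the rates for three degrees of smoothness. Factor regression is suboptimal in each case. For the smoothest curves the whole loss is due to rotation invariance, and local factors remove it. For the roughest curves all three rates differ.

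\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & $p_T$ & all predictors & multivariate & rotation invariant\\
\midrule
$3$ & $T^{3/2}$ & $T^{-3/4}$ & $T^{-3/4}$ & $T^{-5/8}$\\
$2$ & $T^{2}$ & $T^{-1/2}$ & $T^{-1/2}$ ($*$) & $T^{-3/8}$\\
$7/4$ & $T^{7/3}$ & $T^{-28/84}$ & $T^{-23/84}$ ($*$) & $T^{-20/84}$\\
\bottomrule
\end{tabular}
\caption{Minimax rates over $\cP_0$ for $d=1$, $\nu=3/2$ and $p\asymp p_T$. Entries marked ($*$) hold up to logarithms.}\label{tab}
\end{table}

These losses do not come from an exotic worst case. For $T\leq p\leq T^{4\alpha}$, the lower bounds $c\Dr$ and $c\Dm(\log T)^{-C}$ hold at the single slope $\beta(X)=X'(1/2)$; see Remark~\ref{r:deriv}.

\section{Conclusion}\label{s:concl}

The view that noisy functional covariates can be treated as vectors is correct, in terms of rates, for a very wide range of problems. Global factors suffice for slopes up to points of impact. Beyond that threshold the factors have to be local, but the required neighbourhoods can be learned. For non-degenerate signals the grid itself gains a power of $T$ only for curves with $\nu>1$ and $\alpha-\nu<1/2$.

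Our setting is narrower than that of \citet{hj} in some respects. We assume independent Gaussian signals of some Sobolev smoothness and white noise, whereas they allow dependence and non-Gaussian signals. We have not studied the benefit of slopes smoother than $L^2$, nor the exact logarithmic factor in Theorem~\ref{t:mult}. The algorithm was designed for the proofs and has not been tested numerically.

\appendix

\section{Proofs of the upper bounds}

Functions on $D$ are extended to $\R^d$ by the linear extension operator of \citet[Ch.~VI]{stein}. It is bounded for $\|\cdot\|_0$ and, by interpolation, for $\|\cdot\|_\alpha$. For matrices, $\|\cdot\|$ is the spectral norm.

\subsection{Reducing the prediction error to a sampling inequality}

\begin{lemm}\label{l:reduce}
Let $(\Gamma^X,\beta)\in\cP$ and let $A$ be a fixed $p\times p$ matrix with
\begin{equation}\label{e:samp}
\|f\|_0^2\leq\delta\big(\|f\|_\cH^2+|Af(\bs)|^2\big)\quad\text{for all }f\in\cH .
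\end{equation}
Then $V:=\min_b\{\Var(\beta(X)-b'AX(\bs))+|b|^2\}\leq C\delta^{r/\alpha}$. If $A$ is an orthogonal projection of rank $k\leq n/2$, least squares regression of $Y_t$ on $AZ_t$ with $n\geq4$ observations has risk at most $C(\delta^{r/\alpha}+k/n)$.
\end{lemm}

\begin{proof}
The number $V$ is the variance of the residual $\zeta$ in the population regression of $\beta(X)$ on $AX(\bs)+U$. Write $\zeta=\xi_f+u'U$. Orthogonality to the regressors gives $u=-Af(\bs)$, so $V=\|f\|_\cH^2+|Af(\bs)|^2$. On the other hand,
$$
V=E\zeta\beta(X)=\beta(f)\leq C(\delta V)^{r/(2\alpha)}V^{\nu/(2\alpha)}=C\delta^{r/(2\alpha)}V^{1/2}.
$$
If $A$ is a projection, then $V=\Var(\beta(X_t)\mid AZ_t)$. The mean of the inverse Wishart distribution gives the least squares risk $V+(1+V)k/(n-k-1)$. Finally, $V\leq\Var\beta(X)\leq C$.
\end{proof}

The advantage of \eqref{e:samp} is that it can be proved block by block, although the blocks are strongly dependent.

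\subsection{Technical lemmas}

Part (a) of the next lemma is a sampling inequality of the kind used in scattered data approximation \citep{narcowich}.

\begin{lemm}\label{l:sob}
Let $f\in H^\alpha(D)$.

(a) Partition the grid into blocks of diameter at most $w$, where $w\geq1/m$. If the range of the orthogonal projection $P$ contains the indicators of all blocks, then
$$\|f\|_0^2\leq C\big(p^{-1}|Pf(\bs)|^2+w^{2\alpha}\|f\|_\alpha^2\big).$$

(b) Let $w\leq\sqrt d$, and let the points $x_k\in D$ have mutual distances at least $c_1w$. There are $f_k\in H^\alpha(D)$ with $f_k=f$ within distance $C_1w$ of $x_k$ and
$$\sum_k\|f_k\|_\alpha^2\leq C\big(\|f\|_\alpha^2+w^{-2\alpha}\|f\|_0^2\big).$$
Here $C$ also depends on the given constants $c_1$ and $C_1$.
\end{lemm}

\begin{proof}
Fix a smooth compactly supported $\chi$ that equals $1$ on the unit ball. For $v>0$ and $a\in\{0,1\}$ put $F_x(y)=\chi(y)(f(x+vy)-af(x))$. Plancherel's identity in the variable $x$ gives
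$$
\int_{\R^d}\|F_x\|_\alpha^2dx=(2\pi)^{-d}\int|\hat f(\omega)|^2M_a(v\omega)d\omega,\qquad M_a(\eta)=\|\chi\cdot(e^{i\eta'\cdot}-a)\|_\alpha^2 .
$$
We have $M_a(\eta)\leq C(1+|\eta|^{2\alpha})$, and $M_1(\eta)\to0$ as $\eta\to0$. Hence $M_1(\eta)\leq\epsilon+C_\epsilon|\eta|^{2\alpha}$ for every $\epsilon>0$.

(a) Take $a=1$ and $v=(1+\sqrt d)w$. Tile $D$ by cubes of side $1/m$ with upper corners $s_j$. If $x$ lies in the cube of a point of the block $B$, all of $B$ is within distance $v$ of $x$. By Sobolev's embedding, the block mean $\bar f_B$ satisfies $|f(x)-\bar f_B|\leq C\|F_x\|_\alpha$. Integration gives
$$
\|f\|_0^2\leq\frac2p\sum_B(\#B)\bar f_B^2+C\epsilon\|f\|_0^2+CC_\epsilon w^{2\alpha}\|f\|_\alpha^2 .
$$
The sum is at most $|Pf(\bs)|^2$. Choose $\epsilon$ with $C\epsilon\leq1/2$.

(b) Take $a=0$ and $v=(c_1+C_1)w$. The open balls of radius $c_1w/2$ about the $x_k$ are disjoint. In the $k$-th ball pick $y_k$ such that $\|F_{y_k}\|_\alpha^2$ is at most its average over the ball. Set $f_k=F_{y_k}((\cdot-y_k)/v)$. By scaling, $\|f_k\|_\alpha^2\leq Cw^{d-2\alpha}\|F_{y_k}\|_\alpha^2$. The sum is thus at most $Cw^{-2\alpha}\int\|F_x\|_\alpha^2dx$, and the bound on $M_0$ applies.
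\end{proof}

Take single points as blocks in (a). Since $m^{-2\alpha}\leq1/p$, Assumption~\ref{a:smooth} gives
\begin{equation}\label{e:full}
\|f\|_0^2\leq Cp^{-1}\big(|f(\bs)|^2+\|f\|_\cH^2\big),\qquad f\in\cH .
\end{equation}

\begin{lemm}\label{l:poly}
Let Assumption~\ref{a:smooth} hold and put $k_0=\lfloor\alpha-d/2\rfloor$.

(a) For $x\in D$ and $0<h\leq1$ there is a polynomial $\Pi(s)$ in $s-x$, of degree at most $k_0$, such that
$$
\sd(X(s)-\Pi(s))\leq Ch^{\alpha-d/2}(1+|s-x|/h)^{k_0+1},\qquad s\in D .
$$
Its coefficients lie in the closed linear span of $X$ and have variance at most $C\log(e/h)$.

(b) Let $B$ be a set of grid points of diameter at most $w$, where $w\geq1/m$. Let $\gamma_1\geq\gamma_2\geq\cdots$ be the eigenvalues of the covariance matrix of $(X(s)\colon s\in B)$, followed by zeros. There is a constant integer $L_0$ such that
$$
\gamma_{L+1}+\frac1L\sum_{k>L}\gamma_k\leq Cpw^{2\alpha}L^{-2\alpha/d},\qquad L\geq L_0 .
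$$
For $w=\sqrt d$ this holds for all $L\geq1$.
\end{lemm}

\begin{proof}
(a) Split the extension of $f\in H^\alpha(D)$ into the frequencies $|\omega|\leq1/h$ and the rest. Let $\Pi f$ be the Taylor polynomial of degree $k_0$ of the first part at $x$. We apply the Cauchy--Schwarz inequality to the Fourier inversion formula. It bounds the second part uniformly by $Ch^{\alpha-d/2}\|f\|_\alpha$. It bounds the derivatives of the first part of order $k_0+1$ by $Ch^{\alpha-d/2-k_0-1}\|f\|_\alpha$, and those of lower order by $C\sqrt{\log(e/h)}\|f\|_\alpha$. A functional of norm $a$ on $H^\alpha(D)$, applied to $X$, has standard deviation at most $\kappa a$. This proves (a).

(b) Enclose $B$ in a cube in $D$ of side at most $w$. Cut it into equal subcubes of side at most $CwL^{-1/d}$, few enough that the piecewise polynomials of degree $k_0$ have dimension at most $L/2$. This is possible for $L\geq L_0$. Apply (a) in each subcube. Since $\#B\leq Cpw^d$, optimality of principal components gives
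$$
\sum_{k>L/2}\gamma_k\leq Cpw^d(wL^{-1/d})^{2\alpha-d},
$$
which implies the claim. The last statement follows from $\sum_k\gamma_k\leq Cp$.
\end{proof}

We use the following standard facts on a $q\times n$ matrix $G$ of iid standard normals \citep[Sections 4.6, 7.3 and 8.7]{vershynin}. For a positive semidefinite $\Lambda$ and $t\geq n$, with probability at least $1-Ce^{-ct}$,
\begin{equation}\label{e:gauss}
\|\Lambda^{1/2}G\|^2\leq C(t\|\Lambda\|+\tr\Lambda),\qquad\|G'G-qI\|\leq C(t+\sqrt{qt}).
\end{equation}
If $q\leq n/4$, the smallest singular value of $G$ is at least $\sqrt n/4$ with probability at least $1-Ce^{-cn}$.

The next proof splits the spectrum into a head and a tail, as in \citet{bartlett}. The tail adds nearly a multiple of the identity to the Gram matrix, a fact also exploited by \citet{dicker} and \citet{zhao}.

\begin{lemm}\label{l:pca}
Let $W$ be a $q\times n$ matrix with iid $N(0,\Gamma+I)$ columns, where $\Gamma$ has eigenvalues $\gamma_1\geq\gamma_2\geq\cdots\geq0$. Let $P$ and $Q$ project on the $L$ leading left and right singular vectors of $W$, where $L\leq q$ and $L<n$. Put
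$$
\theta=1+\sqrt{q/n}+\gamma_{L+1}+\frac1n\sum_{k>L}\gamma_k .
$$
In the eigenbasis of $\Gamma$, mark the first $L$ rows by $+$ and the others by $-$.

(a) $E\|W_+(I-Q)\|^2\leq Cn\theta$.

(b) If $L\leq n/4$, then with probability at least $1-Ce^{-cn}$,
$$
|z|^2\leq C\theta\big(|h|^2+|Pz|^2\big)\quad\text{for all }h\in\R^q\text{ and }z=\Gamma^{1/2}h .
$$
\end{lemm}

\begin{proof}
Write $W=(\Gamma+I)^{1/2}G$. Then
$$W_-'W_-=G_-'\Gamma_-G_-+G_-'G_-=(q-L)I+\Xi .$$
By \eqref{e:gauss}, both $\|\Xi\|$ and $\|\Gamma_-^{1/2}G_-\|^2$ are at most $Cn\theta$, in expectation and with probability at least $1-Ce^{-cn}$. Since $W_+$ has rank at most $L$, the $(L+1)$-th eigenvalue of $W'W$ is at most $q-L+\|\Xi\|$. Subtracting $W_-'W_-$ on the range of $I-Q$ gives
$$
\|W_+(I-Q)\|^2\leq2\|\Xi\| .
$$
This proves (a).

For (b), let $v$ be the shortest solution of $W_+v=z_+$. The bound on the smallest singular value of $G_+$ gives $|v|\leq4|h|/\sqrt n$. As $WQ=PW$,
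$$
|z_+|^2=z'PWv-z_-'W_-Qv+z_+'W_+(I-Q)v .
$$
We have $\|W_-\|^2\leq q+Cn\theta\leq Cn\theta^2$, so $|Wv|\leq|z_+|+C\theta|h|$. Moreover,
$$|W_-'z_-|=|G_-'\Gamma_-^{1/2}(\Gamma_-+I)^{1/2}h_-|\leq C\sqrt n\,\theta|h| .$$
Hence
$$
|z_+|^2\leq|Pz|\big(|z_+|+C\theta|h|\big)+C\theta|h|^2+C\sqrt\theta\,|z_+||h| ,
$$
and therefore $|z_+|^2\leq C\theta(|h|^2+|Pz|^2)$. Finally, $|z_-|^2\leq\theta|h|^2$.
\end{proof}

For $L>q$ we have $P=I$, and (b) is trivial.

We turn to Step 1 of the algorithm. Put $\sigma(s,s')=\sd(X(s)-X(s'))$. Under Assumptions~\ref{a:smooth} and \ref{a:nondeg},
\begin{equation}\label{e:metric}
\sigma(s,s')^2\asymp\int|e^{i\omega'(s-s')}-1|^2(1+|\omega|^2)^{-\alpha}d\omega\asymp\phi(|s-s'|)^2 .
\end{equation}
Here $\phi(h)=h^\tau$, except that $\phi(h)=h(\log(e\sqrt d/h))^{1/2}$ if $\alpha=d/2+1$. On $[0,\sqrt d]$ the function $\phi$ is increasing, $\phi(h)\geq h^\tau$, and $\phi(\eta h)\leq\eta^{\tau/2}\phi(h)$ for $\eta\leq1$. Let $w_l$ be the largest $h\leq\sqrt d$ with $\phi(h)\leq\rho_l$. These properties imply $w_l\leq Cw_{l+1}$, $w_l^\tau\leq\rho_l$ and, for each $\eta\in(0,1]$,
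\begin{equation}\label{e:balls}
\begin{aligned}
|s-s'|\leq c_\eta w_l\ &\Longrightarrow\ \sigma(s,s')\leq\eta\rho_l,\\
\sigma(s,s')\leq4\rho_l\ &\Longrightarrow\ |s-s'|\leq Cw_l .
\end{aligned}
\end{equation}
Call $\cG_l$ \emph{accurate} if it contains every edge with $\sigma(s_i,s_j)\leq\rho_l$ and no edge with $\sigma(s_i,s_j)>2\rho_l$.

\begin{lemm}\label{l:graph}
Let Assumptions~\ref{a:smooth} and \ref{a:nondeg} hold, and let $p\leq T^{4\alpha}$. Let $l^*$ be the first $l$ with $pw_l^{2\alpha}<C_*$ or $\rho_l^2<(\log T)^3/T$, where $C_*$ is a sufficiently large constant. With probability at least $1-1/T$, the graphs $\cG_0,\ldots,\cG_{l^*}$ are accurate.
\end{lemm}

\begin{proof}
Note that $l^*\leq l_{\max}$, and that $\cG_0$ is accurate for large $T$. Let $l<l^*$, condition on the earlier batches, and suppose that $\cG_l$ is accurate. Write $\rho=\rho_l$, $w=w_l$, $k=\lceil\log T\rceil$ and $\eta=1/36$. It suffices to show that $|\hat\sigma_{ij}-\sigma(s_i,s_j)|\leq\rho/4$ for every edge of $\cG_l$.

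Write $Z^{(j)}=X^{(j)}+U^{(j)}$. Outside an event of probability $Cp^2e^{-cn_1}$, all the numbers $|X^{(i)}-X^{(j)}|/\sqrt{n_1}$ are within a factor $1\pm\eta$ of $\sigma(s_i,s_j)$.

Fix an edge $\{i,j\}$, and let $Z_\cN=X_\cN+U_\cN$ be the matrix in Step 1. By \eqref{e:balls}, the points of $\cN$ lie within distance $Cw$ of $s_i$. Also, $\cN$ contains the set $J$ of all indices other than $i,j$ whose points are within $c_\eta w$ of $s_i$. Since $pw^d\geq cC_*$ is large, both $\#J$ and $\#\cN$ are of order $pw^d$.

By Weyl's inequality, $\|(I-Q_{ij})X_\cN\|$ is at most $2\|U_\cN\|$ plus the $(k+1)$-th singular value of $X_\cN$. Lemma~\ref{l:poly}(b) and \eqref{e:gauss} give, with probability at least $1-Ce^{-cn_1}$,
$$
\frac{\|(I-Q_{ij})X_\cN\|^2}{n_1\#J}\leq C\Big(w^{2\alpha-d}k^{1-2\alpha/d}+\frac1{pw^d}+\frac1{n_1}\Big)\leq\eta^2\rho^2 .
$$
The last step holds for large $C_*$ and $T$. It uses $w^{2\alpha-d}\leq C\rho^2$, $1/(pw^d)\leq w^{2\alpha-d}/C_*$ and $n_1\rho^2\geq c(\log T)^2$. Comparing $X^{(i)}$ with the average of the columns in $J$, we get
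$$|(I-Q_{ij})X^{(i)}|/\sqrt{n_1}\leq(1+\eta)\eta\rho+\eta\rho\leq3\eta\rho .$$
The same bound holds for $X^{(j)}$.

The projection $Q_{ij}$ is independent of $U^{(i)}-U^{(j)}$ and has rank at most $k$. Thus $|Q_{ij}(U^{(i)}-U^{(j)})|^2\leq C\log T\leq n_1\eta^2\rho^2$ with probability at least $1-T^{-8\alpha-2}$. Altogether
$$|\hat\sigma_{ij}-\sigma(s_i,s_j)|\leq(2+3+3+1)\eta\rho=\rho/4 .$$
A union bound over at most $p^2$ edges and $l_{\max}$ levels completes the proof.
\end{proof}

\begin{lemm}\label{l:select}
Condition on the first three parts of the sample, and let $\cR_0$ be the smallest conditional risk of a candidate in Step 5. Then $\widehat Y^{\mathrm{loc}}$ has conditional risk at most $C(\cR_0+\log T/T)$.
\end{lemm}

\begin{proof}
There are at most $T^2$ candidates $b_i'Z_t$. Let $b_0$ attain $\cR_0$. On the fourth part, write the vector of the values $(b_i-b_0)'Z_t$ as $a_i\zeta_i$, with a number $a_i\geq0$ and $\zeta_i\sim N(0,I_n)$. The residual vector of $b_0$ is $e+\varepsilon$, where $e\sim N(0,\cR_0I_n)$ and $\varepsilon$ is independent of all $\zeta_i$. The selected index $\hat\imath$ satisfies $|e+\varepsilon-a_{\hat\imath}\zeta_{\hat\imath}|\leq|e+\varepsilon|$. Hence
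$$
a_{\hat\imath}\leq2\Big(|e|+\max_i\frac{|\varepsilon'\zeta_i|}{|\zeta_i|}\Big)\max_i\frac1{|\zeta_i|} .
$$
The bracket has fourth moment at most $C(n\cR_0+\log T)^2$. For $k=\lceil\log T\rceil$, the inverse chi-square moments satisfy $E|\zeta_i|^{-4k}\leq(2/n)^{2k}$. So $E\max_i|\zeta_i|^{-4}\leq T^{2/k}(2/n)^2\leq C/n^2$. The Cauchy--Schwarz inequality gives $Ea_{\hat\imath}^2\leq C(\cR_0+\log T/T)$, and the risk is at most $2\cR_0+2Ea_{\hat\imath}^2$.
\end{proof}

\subsection{Proofs of the theorems}

Put $K_*=\min\{T^{1/(2r+d)},p^{1/(2\alpha)}\}$. Then $K_*\leq m$, $1/p\leq K_*^{-2\alpha}$, $K_*^d=o(T)$ and
\begin{equation}\label{e:Kstar}
K_*^{-2r}+K_*^d/T\leq2\Rf .
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fun}(a)}]
Regress $Y_t$ on the averages of $Z_t$ over cubes of side $1/\lceil K_*\rceil$. Lemma~\ref{l:sob}(a) gives \eqref{e:samp} with $\delta=CK_*^{-2\alpha}$. Apply Lemma~\ref{l:reduce} and \eqref{e:Kstar}.
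\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rot}(a)}]
In this proof $n=T+1$. We apply Lemma~\ref{l:pca} to $W=Z$. By Lemma~\ref{l:poly}(b),
\begin{equation}\label{e:theta}
\theta/p\leq C\big(p^{-1}+(pT)^{-1/2}+L^{-2\alpha/d}\big).
\end{equation}
With $y=(\beta(X_t))_{t\leq n}$ and $\varepsilon=(\varepsilon_t)_{t\leq n}$ we have
$$
\widehat Y^{\mathrm{fac}}_L-y_n=-((I-Q)y)_n+(Q\varepsilon)_n-Q_{nn}Y_n .
$$
The law of $Z$ is invariant under rotations from the right. So $Q_{nn}$ has the beta distribution with parameters $L/2$ and $(n-L)/2$. The second term therefore has mean square $L/n$. The third has mean square at most $(EQ_{nn}^2\,EY_n^4)^{1/2}\leq CL/n$. By exchangeability, the first has mean square $E|(I-Q)y|^2/n$.

By \eqref{e:full}, inequality \eqref{e:samp} holds with $A=\theta^{-1/2}I$ and $\delta=C\theta/p$. Lemma~\ref{l:reduce} yields a vector $b$ with
$$\Var(\beta(X)-b'X(\bs))+\theta|b|^2\leq C(\theta/p)^{r/\alpha}.$$
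Each entry of $y-Z_+'b_+$ has variance at most
$$2\Var(\beta(X)-b'X(\bs))+(2\gamma_{L+1}+1)|b|^2\leq C(\theta/p)^{r/\alpha}.$$
By Lemma~\ref{l:pca}(a), $E|(I-Q)Z_+'b_+|^2/n\leq C\theta|b|^2$. Hence $E|(I-Q)y|^2/n\leq C(\theta/p)^{r/\alpha}$, and \eqref{e:theta} gives the bound. For the stated choice of $L$, note that $p^{-2r/d}\leq p^{-r/\alpha}$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:mult}(a)}]
The zero predictor ensures $\cR_0\leq C$, and $\log T/T\leq C\Rf$. By Lemmas~\ref{l:reduce} and \ref{l:select} it is enough to find, with probability at least $1-2/T$, a projection $P=P_{l,L}$ of rank at most $CK_*^d$ that satisfies \eqref{e:samp} with a suitable $\delta$.

Let $\Gamma_B$ be the covariance matrix of the signal on a block $B$, and write $f(B)$ for the vector of values of $f\in\cH$ on $B$. Since $f(s)=E\xi_fX(s)$, Bessel's inequality shows that
\begin{equation}\label{e:restr}
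f(B)=\Gamma_B^{1/2}h\quad\text{for some $h$ with }|h|\leq\|f\|_\cH .
\end{equation}

\emph{The class $\cP$.} At level $l=0$ there is one block. Take $L=\lceil K_*^d\rceil$. Lemma~\ref{l:pca}(b), \eqref{e:restr} and \eqref{e:full} give $\delta=C\theta/p$, where $\theta$ satisfies \eqref{e:theta}. This proves the bound $C(\Rf+\Dr)$.

\emph{The class $\cP_0$.} If $p>T^{4\alpha}$, then $\Dr\leq\Rf$ and we are done. Otherwise we work on the event of Lemma~\ref{l:graph}. Let $l$ be the last level up to $l^*$ with $w_l\geq1/K_*$, and put $w=w_l$. If $l<l^*$, then $w\leq Cw_{l+1}\leq C/K_*$. If $l=l^*$, we use the definition of $l^*$. In both cases
\begin{equation}\label{e:w}
1/K_*\leq w\leq C\max\{1/K_*,\,w_T(\log T)^C\}.
\end{equation}
The centres of the blocks are pairwise non-adjacent in $\cG_l$. By \eqref{e:balls} they are at least $c_1w$ apart, and each block lies within $C_1w$ of its centre. So there are at most $Cw^{-d}$ blocks, each with at most $Cpw^d$ points. Take $L=L_0\lceil(K_*w)^d\rceil$. Then $P$ has rank at most $CK_*^d$.

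By Lemma~\ref{l:poly}(b), in every block the quantity $\theta$ of Lemma~\ref{l:pca} is at most $Cp\delta_1$, where
$$
\delta_1=K_*^{-2\alpha}+\big(w^d/(pT)\big)^{1/2}.
$$
With probability at least $1-Cpe^{-cn}$, Lemma~\ref{l:pca}(b) holds in all blocks. Let $P_B$ be the projection on the $L$ leading eigenvectors of block $B$. Given $f\in\cH$, let $f_B$ be the functions from Lemma~\ref{l:sob}(b). They belong to $\cH$ by Assumption~\ref{a:nondeg}, and $f_B(B)=f(B)$. Applying \eqref{e:restr} to $f_B$ gives
$$
|f(B)|^2\leq Cp\delta_1\big(\|f_B\|_\alpha^2+|P_Bf(B)|^2\big).
$$
We sum over the blocks and insert the result in \eqref{e:full}. This yields
$$
\|f\|_0^2\leq C_2\delta_1\big(\|f\|_\cH^2+w^{-2\alpha}\|f\|_0^2+|Pf(\bs)|^2\big).
$$
If $2C_2\delta_1\leq w^{2\alpha}$, the middle term can be absorbed on the left, and \eqref{e:samp} holds with $\delta=2C_2\delta_1$. Otherwise Lemma~\ref{l:sob}(a) gives $\delta=C(p^{-1}+w^{2\alpha})\leq Cw^{2\alpha}$. In either case $\delta\leq C\min\{\delta_1,w^{2\alpha}\}$. By \eqref{e:w},
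$$\delta^{r/\alpha}\leq C\big(K_*^{-2r}+\Dm(\log T)^C\big),$$
and \eqref{e:Kstar} completes the proof.
\end{proof}

\section{Proofs of the lower bounds}

\subsection{Two information inequalities}

The first lemma is a Gaussian form of the van Trees inequality \citep{gill}.

\begin{lemm}\label{l:info}
Let $g\in\cH$ and $S=g(\bs)'U_{T+1}$. Suppose that $\widehat Y$ and $X_1,\ldots,X_{T+1}$ are measurable with respect to a $\sigma$-field $\cF$. With $\bar S=E(S\mid\cF)$,
$$
\cR(\widehat Y)\geq\frac{\beta(g)^2}{\|g\|_\cH^2+E\bar S^2}.
$$
\end{lemm}

\begin{proof}
We may assume that $e=\beta(X_{T+1})-\widehat Y$ is square integrable. Let $\xi=\xi_g$, formed from $X_{T+1}$. The Gaussian variable $\xi-S$ is uncorrelated with $Z_{T+1}$, and hence independent of all the data. Also, $S$ is independent of $X_{T+1}$. Therefore
$$\beta(g)=Ee(\xi-S)=Ee(\xi-\bar S)\quad\text{and}\quad E\xi\bar S=E\xi S=0 .$$
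Apply the Cauchy--Schwarz inequality.
\end{proof}

The second lemma bounds the information left in $S$ when the labels of the variables are removed. It is in the spirit of the comparisons between permutation mixtures and iid mixtures by \citet{greenshtein} and \citet{han}. We give a direct proof.

For $\mu\in\mathbb C^n$ let $\Psi(\mu)$ be the function
$$u\mapsto(u_n-\mu_n)\exp(\mu'u-\mu'\mu/2),$$
viewed as an element of the complex space $L^2(N(0,I_n))$. The map $\Psi$ is holomorphic, and $\|\Psi(\mu)\|^2=(1+|\mu_n|^2)e^{|\mu|^2}$. By Cauchy's estimate it is bounded and Lipschitz on every ball, with constants that do not depend on $n$.

\begin{lemm}\label{l:perm}
Let $W_j\sim N(\mu^{(j)},I_n)$, $1\leq j\leq q$, be independent, with $|\mu^{(i)}-\mu^{(j)}|\leq C_0$ for all $i,j$. Let $S=\sum_jg_j(W_j-\mu^{(j)})_n$, and let $\bar S$ be its conditional expectation given the unordered set $\{W_1,\ldots,W_q\}$. Then
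$$
E\bar S^2\leq\frac2q\max_i\Big\|\sum_jg_j\Psi(\mu^{(j)}-\mu^{(i)})\Big\|^2+C\max_jg_j^2,
$$
where $C$ depends only on $C_0$.
\end{lemm}

\begin{proof}
Let $\pi_j$ be the law of $W_j$. The signed measure $\dot\pi_j(dy)=g_j(y-\mu^{(j)})_n\pi_j(dy)$ has total mass zero. Its density with respect to $\pi_i$, at the point $\mu^{(i)}+u$, is $g_j\Psi(\mu^{(j)}-\mu^{(i)})(u)$.

Let $F_i\in L^2(\pi_i)$ and $F_{ij}\in L^2(\pi_i\otimes\pi_j)$ be the terms of order one and two in the Hoeffding decomposition of $\bar S$ \citep[Section 11.4]{vdv}. They satisfy
\begin{gather*}
E(\bar S\mid W_i=x,W_j=y)=F_i(x)+F_j(y)+F_{ij}(x,y),\\
\sum_i\|F_i\|^2+\sum_{i<j}\|F_{ij}\|^2\leq E\bar S^2 .
\end{gather*}
Since $\bar S$ is a symmetric function of $W_1,\ldots,W_q$, the conditional expectation is symmetric in $(x,y)$. For almost all $(x,y)$ we thus have
$$
F_j(y)-F_i(y)=F_j(x)-F_i(x)+F_{ij}(y,x)-F_{ij}(x,y).
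$$
Integrate this against $\pi_i(dx)\dot\pi_j(dy)$. Both $\pi_i\otimes\dot\pi_j$ and $\dot\pi_j\otimes\pi_i$ have densities of $L^2$ norm at most $C|g_j|$ with respect to $\pi_i\otimes\pi_j$. So all terms are integrable, and those that depend only on $x$ contribute zero. We obtain
$$
\Big|\int(F_j-F_i)\,d\dot\pi_j\Big|\leq C|g_j|\,\|F_{ij}\| .
$$
Now $E\bar S^2=E\bar SS=\sum_j\int F_j\,d\dot\pi_j$. Hence, for every $i$,
$$
E\bar S^2\leq\|F_i\|\,\Big\|\sum_jg_j\Psi(\mu^{(j)}-\mu^{(i)})\Big\|+C\max_j|g_j|\sum_{j\neq i}\|F_{ij}\| .
$$
Average over $i$, and use $q^{-1}\sum_i\|F_i\|\leq(E\bar S^2/q)^{1/2}$ and $q^{-1}\sum_{i\neq j}\|F_{ij}\|\leq(2E\bar S^2)^{1/2}$.
\end{proof}

\subsection{A local oscillation}

In this subsection Assumptions~\ref{a:smooth} and \ref{a:nondeg} hold. Fix a real function $\psi$ on $\R^d$ such that $\hat\psi$ is supported in $\{1\leq|\omega|\leq2\}$, $\partial_1\psi(0)\neq0$ and $|\psi(y)|\leq Ce^{-2\sqrt{|y|}}$. The decay holds whenever $\hat\psi$ belongs to a Gevrey class of order between $1$ and $2$, and these classes contain bump functions \citep[Section 1.3]{hormander}. Let $x_0$ be the centre of $D$. For large $K\leq m$ put
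$$
g(s)=K^{d/2-\alpha}\psi(K(s-x_0)),\qquad\beta_K(f)=c_0K^{\alpha+\nu}\int_{\R^d}gf .
$$
In the integral, $f$ stands for its extension. The support of $\hat g$ gives $|\int gf|\leq CK^{-\alpha}\min\{\|f\|_0,K^{-\alpha}\|f\|_\alpha\}$. So $\beta_K$ satisfies Assumption~\ref{a:slope} if $c_0$ is small. The share of $\int g^2$ outside $D$ tends to zero as $K\to\infty$. For the restriction of $g$ to $D$ we get
\begin{equation}\label{e:g0}
\|g\|_\cH\leq C,\qquad\beta_K(g)\geq cK^{-r}.
\end{equation}
By Lemma~\ref{l:info}, \emph{the risk at $\beta_K$ is at least $cK^{-2r}$ whenever $E\bar S^2\leq C$.}

\begin{Remark}\label{r:deriv}
If $d=1$ and $\nu=3/2$, then $g'(1/2)=K^{-r}\psi'(0)$. We may then replace every $\beta_K$ by $f\mapsto f'(1/2)$. With the proofs below, this gives the claim in Section~\ref{s:example}.
\end{Remark}

Let $\mathbb L=\mathbb Z^d/m$. The function $\hat g$ vanishes near every point of $2\pi m\mathbb Z^d$. By Poisson summation,
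\begin{equation}\label{e:g1}
\sum_{s\in\mathbb L}g(s)\pi(s)=0\quad\text{for every polynomial }\pi .
\end{equation}
The decay of $\psi$ gives
\begin{equation}\label{e:g2}
\sup|g|\leq CK^{d/2-\alpha},\qquad\sum_{s\in\mathbb L}|g(s)|e^{\sqrt{K|s-x_0|}}\leq CpK^{-d/2-\alpha}.
\end{equation}
Let $\Pi$ be the polynomial of Lemma~\ref{l:poly}(a) with $x=x_0$ and $h=1/K$. From \eqref{e:g2},
\begin{equation}\label{e:g3}
|g(\bs)|^2\leq CpK^{-2\alpha},\qquad\sum_j|g(s_j)|\sd(X(s_j)-\Pi(s_j))\leq CpK^{-2\alpha}.
\end{equation}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:fun}(b)}]
Take $K=p^{1/(2\alpha)}$ and let $\cF$ be generated by all variables. Then $E\bar S^2=|g(\bs)|^2\leq C$, which gives the bound $cp^{-r/\alpha}$.

The other term follows by the classical argument. Let $(\lambda_k,\varphi_k)$ be the eigenelements of $\Gamma^X$, and put $M=\lfloor T^{d/(2r+d)}\rfloor$. Trigonometric polynomials provide an $M$-dimensional space on which $\|f\|_\cH\leq CM^{\alpha/d}\|f\|_0$. Hence $\lambda_M\geq cM^{-2\alpha/d}$. For $\vartheta\in\{-1,1\}^M$ define
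$$
\beta_\vartheta(f)=\frac{c_0}{\sqrt T}\sum_{k\leq M}\vartheta_k\frac{\langle f,\varphi_k\rangle}{\sqrt{\lambda_k}} .
$$
Then $|\beta_\vartheta(f)|\leq c_0\sqrt{M/T}\min\{\lambda_M^{-1/2}\|f\|_0,\|f\|_\cH\}$. As $M^{1+2r/d}\leq T$, Assumption~\ref{a:slope} holds for small $c_0$.

Let $\hat b_k$ be the conditional covariance of $\widehat Y$ and $\langle X_{T+1},\varphi_k\rangle/\sqrt{\lambda_k}$, given the training data. It is a statistic, because the law of $(X_{T+1},Z_{T+1})$ does not depend on $\vartheta$. Bessel's inequality gives $\cR\geq\sum_kE(\hat b_k-c_0\vartheta_k/\sqrt T)^2$. Changing one sign changes the law of the training data by at most $2c_0^2$ in Kullback--Leibler divergence. Assouad's lemma \citep[Theorem 2.12]{tsybakov} yields $\max_\vartheta\cR\geq cM/T$.
\end{proof}

If $p<T$ or $p>T^{4\alpha}$, then $\Dm\leq\Dr\leq\Rf$, and the remaining lower bounds follow from Theorem~\ref{t:fun}(b). In the next three proofs we therefore assume $T\leq p\leq T^{4\alpha}$ and establish only the additional term.

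\begin{proof}[\textbf{Proof of Theorem~\ref{t:rot}(b)}]
Take $K=(pT)^{1/(4\alpha)}$, so that $T\leq K^{2\alpha}\leq p$. Let $\cF$ be generated by the $X_t$, the $\varepsilon_t$ and $Z'Z$. Every rotation invariant predictor is $\cF$-measurable. Abbreviate $g=g(\bs)$ and $u=U_{T+1}$.

Condition on the $X_t$ and the $\varepsilon_t$, and let $h_j(Z)$ be $u_j$ times the Gaussian density of $Z$. For a bounded measurable $F$ and an antisymmetric matrix $\Omega$, the integral $\int F(Z'Z)h_j(e^{x\Omega}Z)dZ$ does not depend on $x$. Differentiation at $x=0$, together with $U_t'\Omega U_t=0$, gives
$$
E\Big((\Omega Z_{T+1})_j-u_j\sum_{t\leq T+1}U_t'\Omega X_t(\bs)\Bigm|\cF\Big)=0 .
$$
Choose $\Omega=ge_j'-e_jg'$, where $e_j$ is the $j$-th unit vector, and sum over $j$. The result is
$$
(p-1)\bar S=E\Big(\sum_{t\leq T+1}\big(a_tg-(g'U_t)u\big)'X_t(\bs)\Bigm|\cF\Big),
$$
with $a_t=u'U_t$ for $t\leq T$ and $a_{T+1}=|u|^2-p+1$. The summands are uncorrelated, $Ea_t^2\leq3p$, and $E|X(\bs)|^2\leq Cp$. Thus
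$$
E\bar S^2\leq C\,\frac Tp\big(\Var(g'X(\bs))+|g|^2\big).
$$
By \eqref{e:g1}, $\sum_jg(s_j)\Pi(s_j)$ is minus the corresponding sum over the points of $\mathbb L$ outside the grid. These points have $|s-x_0|\geq1/2$, so that $\sd(\Pi(s))\leq CK^{-\alpha}e^{\sqrt{K|s-x_0|}}$. Now \eqref{e:g2} and \eqref{e:g3} give $\sd(g'X(\bs))\leq CpK^{-2\alpha}$. We conclude that
$$E\bar S^2\leq C(pTK^{-4\alpha}+TK^{-2\alpha})\leq C .$$
The risk is therefore at least $cK^{-2r}=c\Dr$.
\end{proof}

From now on $\bm X(s)=(X_1(s),\ldots,X_{T+1}(s))'$. Given the signals, the rows of $Z$ are independent with laws $N(\bm X(s_j),I_{T+1})$.

\begin{proof}[\textbf{Proof of Theorem~\ref{t:rot}(c)}]
Here we use a global oscillation. Let $K=\lfloor(pT)^{1/(4\alpha)}\rfloor<m$, and let $\varphi(s)$ be the cosine of $2\pi K$ times the first coordinate of $s$. Put $g=c_0K^{-\alpha}\varphi$ and $X_t=\xi_tg$, with iid standard normal $\xi_t$. Then $\|g\|_\cH=1$, and Assumption~\ref{a:smooth} holds for small $c_0$. Let $\chi\geq0$ be a non-zero smooth function supported in the interior of $D$. The slope $\beta(f)=c_0K^\nu\int\chi\varphi f$ satisfies Assumption~\ref{a:slope}, because $|\int\chi\varphi f|\leq C\min\{\|f\|_0,K^{-\alpha}\|f\|_\alpha\}$. Moreover, $\beta(g)\geq cK^{-r}$.

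Let $\cF$ be generated by the $X_t$, the $\varepsilon_t$ and the unordered set of rows of $Z$. Outside an event of probability $e^{-cT}$, we have $|\bm X(s_j)|\leq C\sqrt TK^{-\alpha}\leq C$ for all $j$. Since $\sum_jg(s_j)=0$ and $\Psi$ is Lipschitz, the norms in Lemma~\ref{l:perm} are then at most $Cp\sqrt TK^{-2\alpha}$. On the exceptional event we use $\Var S\leq Cp$. Hence
$$E\bar S^2\leq C(pTK^{-4\alpha}+1+pe^{-cT})\leq C ,$$
and Lemma~\ref{l:info} gives $\cR\geq c\Dr$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{t:mult}(b)}]
We return to the local oscillation $g$, with
$$
w=\big(T(\log T)^2\big)^{-1/(2\tau)},\qquad K=\max\big\{(pT/w^d)^{1/(4\alpha)},\,(\log T)^3/w\big\}.
$$
Then $K^{-2r}\geq\Dm(\log T)^{-C}$. If $K>p^{1/(2\alpha)}$, the bound $cp^{-r/\alpha}$ from Theorem~\ref{t:fun}(b) suffices. So let $K\leq p^{1/(2\alpha)}\leq m$.

The window $\cW=\{j\colon|s_j-x_0|\leq w\}$ has $q\geq cpw^d$ elements. Let $\cF$ be generated by the $X_t$, the $\varepsilon_t$, the rows of $Z$ outside $\cW$, and the unordered set of rows in $\cW$. Every multivariate predictor is $\cF$-measurable. It remains to show that $E\bar S^2\leq C$. By \eqref{e:g2}, the terms of $S$ outside $\cW$ have variance at most $Cpe^{-\sqrt{Kw}}\leq C$. We may thus replace $S$ by its part $S_\cW$ inside the window.

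\emph{Step 1: the rows in the window have similar means.} Let $\bm\Pi(s)$ collect the polynomials $\Pi$ of $X_1,\ldots,X_{T+1}$. Let $\mathcal E$ be the event that
\begin{align*}
|\bm X(s_j)-\bm\Pi(x_0)|&\leq1\quad\text{for all }j\in\cW,\\
|\bm\Pi(z)-\bm\Pi(x_0)|&\leq1\quad\text{for all }z\in\mathbb C^d\text{ with }|z-x_0|\leq2w .
\end{align*}
By \eqref{e:metric} and Lemma~\ref{l:poly}(a), the coordinates in the first line have variance at most $C(\phi(w)^2+K^{d-2\alpha})\leq C/(T\log T)$. If $k_0=0$, the second line is trivial. Otherwise $\tau=1$ and $w=1/(\sqrt T\log T)$. The second line then holds as soon as the finitely many coefficient vectors of $\bm\Pi$ have length at most $C\sqrt{T\log T}$. Chi-square tail bounds give $\Pr(\mathcal E^c)\leq Cpe^{-cT}$. Since $\mathcal E$ depends only on the signals, $\mathcal E^c$ contributes at most $|g(\bs)|^2\Pr(\mathcal E^c)\leq C$ to $E\bar S_\cW^2$.

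\emph{Step 2: the polynomial part carries almost no information.} Work on $\mathcal E$ and fix $i\in\cW$. The function $\Phi(z)=\Psi(\bm\Pi(z)-\bm X(s_i))$ is entire, and it is bounded by $C$ for $|z-x_0|\leq2w$. By Cauchy's estimate, the homogeneous term of degree $k$ in its Taylor series at $x_0$ has norm at most $C(|s-x_0|/(2w))^k$ at any real $s$. Let $\Phi_J$ be the Taylor polynomial of degree $J=\lfloor\sqrt{Kw}/2\rfloor$, and put $v=|s-x_0|/w$. Then
\begin{align*}
\|\Phi(s)-\Phi_J(s)\|&\leq C2^{-J}&&\text{if }v\leq1,\\
\|\Phi_J(s)\|\leq Cv^J&\leq Ce^{-2J}e^{\sqrt{K|s-x_0|}}&&\text{if }v>1,
\end{align*}
where we used $\log v\leq2(\sqrt v-1)$. Apply \eqref{e:g1} to $\Phi_J$, and then \eqref{e:g2}. Since $J\geq c(\log T)^{3/2}$,
$$
\Big\|\sum_{j\in\cW}g(s_j)\Phi(s_j)\Big\|\leq Cp2^{-J}\leq C .
$$

\emph{Step 3: the remainder.} As $\Psi$ is Lipschitz, on $\mathcal E$ we have for every $i\in\cW$
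$$
\Big\|\sum_{j\in\cW}g(s_j)\Psi(\bm X(s_j)-\bm X(s_i))\Big\|\leq C+C\sum_{j\in\cW}|g(s_j)|\,|\bm X(s_j)-\bm\Pi(s_j)| .
$$
By Minkowski's inequality and \eqref{e:g3}, the last sum has second moment at most $CTp^2K^{-4\alpha}$. We apply Lemma~\ref{l:perm} conditionally on the signals, with $C_0=2$ and $\sup|g|\leq C$. This gives
$$
E\bar S_\cW^2\leq C\Big(1+\frac{Tp^2K^{-4\alpha}}q\Big)\leq C\Big(1+\frac{pT}{w^dK^{4\alpha}}\Big)\leq C .
$$
Lemma~\ref{l:info} and \eqref{e:g0} now yield $\cR\geq cK^{-2r}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{c:phase}}]
(a) We have $\Dr\leq\min\{p,T\}^{-r/\alpha}$. This is at most $\Rf$ if $p\leq T$. It is also at most $\Rf$ if $2\alpha\leq2r+d$, that is, if $\nu\leq d/2$. If $\nu>d/2$ and $p\asymp p_T$, then $\Dr/\Rf\asymp(p_T/T)^{r/(2\alpha)}$ is a positive power of $T$.

(b) The condition is equivalent to $2r+d>2\tau$. In that case $\Dm\leq T^{-r/\tau}$ is smaller than $T^{-2r/(2r+d)}$ by a power of $T$. If $2r+d=2\tau$, we still have $\Dm\leq\Rf$, which gives the statement about the boundary.

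(c) Now $2r+1<2\tau$. With $K=T^{1/(2r+1)}$, the product $Kw_T$ is a positive power of $T$. Moreover, $\Rf\asymp K^{-2r}$ and $p\asymp K^{2\alpha}$. Since $w_T/T=w_T^{2\tau+1}\geq w_T^{2\alpha}$, we get $\Dm\geq c(w_T/K)^r\geq c(Kw_T)^r\Rf$.
\end{proof}

\end{document}
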